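\documentclass[11pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\textbf{\alph*}),leftmargin=0.9cm}
\newcommand{\R}{\mathbb R}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathbf k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Difference-of-Convex Optimization via High-Order Moreau Envelopes:\\
Convergence and Optimal Oracle Complexity for Every Order}
\author{Claude}
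\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many proximal evaluations are needed to find an
$\eps$-critical point of the difference of high-order Moreau envelopes (HOME-DC).
Kabgani, Zamani and Ahookhosh proved that inexact descent on this function is
asymptotically stationary when the order satisfies $p\ge2$ and the iterates are
bounded. We remove both restrictions and find the dimension-free minimax complexity
for every $p>1$, up to factors depending only on $p$. Let $q=p/(p-1)$, let $\gamma$
be the envelope parameter and $\Delta$ the initial gap, and put
$T=\Delta\gamma^{1-q}\eps^{-q}$. The complexity is $\Theta(T^{p-1})$ for $p\ge2$ and
$\Theta(T/(\log T)^{q-2})$ for $1<p\le2$. Thus, for $p<2$, the usual rate
$\eps^{-q}$ for functions with H\"older gradients can be beaten, by exactly this
power of the logarithm. The upper bounds are attained by deterministic methods. The
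lower bounds hold for all randomized methods, even those that use proximal mappings
of arbitrary orders and parameters.

\medskip\noindent\textbf{Keywords} Difference-of-convex optimization $\cdot$
High-order Moreau envelope $\cdot$ Inexact descent $\cdot$ Oracle complexity $\cdot$
Lower bounds
\end{abstract}

%=====================================================================
\section{Introduction}

Difference-of-convex (DC) optimization is concerned with problems of the form
\begin{equation}\label{eq:dc}
 \min_{x\in\R^n}\ \varphi(x):=g(x)-h(x),
\end{equation}
which we consider under the following conditions.

\begin{assumption}[Basic assumptions]\label{ass:basic}
In \eqref{eq:dc},
\begin{enumerate}
\item $g,h:\R^n\to\R\cup\{+\infty\}$ are proper, closed and convex;
\item $\varphi$ is bounded below, where $\infty-\infty:=\infty$.
\end{enumerate}
\end{assumption}

The standard method for \eqref{eq:dc} is the DC algorithm (DCA), which linearizes $h$
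and solves the resulting convex problem \cite{PL97,LP18}. A second approach, going
back to Hiriart-Urruty \cite{HU91}, smooths $g$ and $h$ separately by their Moreau
envelopes. Gradient descent on the difference of the two envelopes finds a gradient of
norm at most $\eps$ in $O(\eps^{-2})$ proximal evaluations \cite{THP20,SS23}.

Kabgani, Zamani and Ahookhosh \cite{KZA26} extended this smoothing to all orders
$p>1$. For $\gamma>0$ they set
\begin{equation}\label{eq:home}
 \psi^p_\gamma(s):=\min_{x\in\R^n}\Big\{\psi(x)+\frac1{p\gamma}\|x-s\|^p\Big\},
 \qquad \varphi^p_\gamma:=g^p_\gamma-h^p_\gamma,
\end{equation}
and called $\varphi^p_\gamma$ HOME-DC. Their main convergence theorems
\cite[Section~4.2]{KZA26} show that an inexact descent algorithm (IDEA) drives
$\nabla\varphi^p_\gamma$ to zero. These theorems require $p\ge2$, bounded iterates and
square-summable oracle errors, and they state no complexity bound.

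General results give partial information for $p\ne2$. Let $q=p/(p-1)$. If $p<2$, then
$\nabla\varphi^p_\gamma$ is H\"older continuous with exponent $p-1$, so gradient
methods need $O(\eps^{-q})$ steps \cite{Y16,CGT17}. For deterministic methods on
general H\"older smooth functions this order is sharp; see \cite{ZS26}. If $p>2$, the
local Lipschitz constant of the gradient grows polynomially, a setting in which Zhang
and Hong \cite{ZH20} obtained bounds of order $\eps^{-p}$. Lower bounds are known for
smooth functions \cite{CDHS20}, for weakly convex functions with a subgradient oracle
\cite{LP26}, and for DCA itself \cite{GT26}. They do not settle the complexity of
HOME-DC for $p\neq2$, where the algorithm has separate proximal access to two convex
functions.

\subsection{Contribution}
Let $\Delta$ bound the initial gap and put $T:=\Delta\gamma^{1-q}\eps^{-q}$. Our main
result, Theorem~\ref{thm:main}, states that the minimax number of proximal evaluations
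needed to reach $\|\nabla\varphi^p_\gamma(s)\|\le\eps$ is, up to factors depending
only on $p$,
\begin{equation}\label{eq:chi}
 \chi_p(T):=\begin{cases}
  T\,(\log T)^{-\frac{2-p}{p-1}}, & 1<p\le2,\\[1mm]
  T^{p-1}, & p\ge2.
 \end{cases}
\end{equation}
Note that $\frac{2-p}{p-1}=q-2$. For $p=2$ this is the familiar order
$\Delta/(\gamma\eps^2)$. To our knowledge the characterization is new for every other
$p$. The work has three parts.
\begin{description}
\item[(i) Inexact descent for every order.] The stationarity conclusions of the
nonmonotone Armijo theorem of \cite{KZA26} hold for all $p>1$, without its
boundedness, Lipschitz and square-summability hypotheses. The monotone version needs
$O(\eps^{-\max\{p,q\}})$ iterations (Theorem~\ref{thm:idea}).
\item[(ii) A method that beats the H\"older rate.] For $p<2$, we combine descent steps
with occasional penalized DCA steps on several nested scales. The resulting method
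uses $O(T/(\log T)^{q-2})$ evaluations, including those spent on its subproblems
(Theorem~\ref{thm:nested}).
\item[(iii) Matching lower bounds.] One multiscale construction shows that, for every
$p>1$, no randomized method improves on \eqref{eq:chi} (Theorem~\ref{thm:lower}).
\end{description}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and the oracle model.
Section~\ref{sec:descent} proves descent estimates for HOME-DC, and
Section~\ref{sec:idea} applies them to IDEA. Section~\ref{sec:nested} presents the
faster method for $p<2$. Section~\ref{sec:lower} proves the lower bound and the main
theorem, and Section~\ref{sec:conclusion} discusses their scope.

%=====================================================================
\section{Preliminaries and Notation}\label{sec:prelim}

Assumption~\ref{ass:basic} is in force throughout, $p>1$, and $\|\cdot\|$ is the
Euclidean norm. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends
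only on $p$, unless stated otherwise, and $A\asymp B$ if $A\lesssim B\lesssim A$. The
indicator function and the normal cone of a convex set $X$ are $\delta_X$ and
$\mathcal N_X$. For a differentiable convex function $f$, let
$D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. Put $\Psi(x):=\|x\|^p/p$ and
$J_p(x):=\nabla\Psi(x)=\|x\|^{p-2}x$. The inverse of $J_p$ is $J_q$.

\begin{lemma}[Basic inequalities]\label{lem:J}
For $x\ne y$ and $\mu:=\max\{\|x\|,\|y\|\}$,
\[
 \|J_p(x)-J_p(y)\|\,\|x-y\|\asymp\ip{J_p(x)-J_p(y)}{x-y}\asymp D_\Psi(x,y)
 \asymp\mu^{p-2}\|x-y\|^2 .
\]
Here $\mu$ may be replaced by $\|y\|+\|x-y\|$.
\end{lemma}
\begin{proof}
It is known that $\|J_p(x)-J_p(y)\|\lesssim\mu^{p-2}\|x-y\|$ and
$\ip{J_p(x)-J_p(y)}{x-y}\gtrsim\mu^{p-2}\|x-y\|^2$; see \cite{XR91} and
\cite[Lemma~2]{KZA26}. By the Cauchy--Schwarz inequality, it remains to treat
$D_\Psi$. We have $D_\Psi(x,y)\le\ip{J_p(x)-J_p(y)}{x-y}$. With $y_t:=y+t(x-y)$, we
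also have $D_\Psi(x,y)\ge\int_{1/2}^1\ip{J_p(y_t)-J_p(y)}{y_t-y}\,dt/t$, and
$\max\{\|y_t\|,\|y\|\}\in[\mu/3,\mu]$ on this range. Finally,
$\mu\le\|y\|+\|x-y\|\le3\mu$.
\end{proof}

\subsection{HOME-DC and Its Proximal Oracle}
Let $\prox^p_{\gamma\psi}(s)$ be the unique minimizer in \eqref{eq:home}. We abbreviate
\[
 G:=g^p_\gamma,\qquad H:=h^p_\gamma,\qquad F:=G-H,\qquad
 v:=\prox^p_{\gamma g},\qquad u:=\prox^p_{\gamma h}.
\]

\begin{fact}[{\cite[Lemma~10 and Theorems~8, 9, 13, 17]{KZA26}}]\label{fact:home}
The maps $u,v$ are Lipschitz continuous with a constant depending only on $p$. The
functions $G,H$ are convex and continuously differentiable, with
\[
 \nabla G(s)=\gamma^{-1}J_p(s-v(s))\in\partial g(v(s)),\qquad
 \nabla H(s)=\gamma^{-1}J_p(s-u(s))\in\partial h(u(s)).
\]
Moreover, $F(s)\ge\varphi(v(s))$. Finally, $\nabla F(s)=0$ if and only if $u(s)=v(s)$,
and then $x=u(s)$ is DC-stationary, i.e., $\partial g(x)\cap\partial h(x)\ne\emptyset$.
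\end{fact}

\begin{definition}[Oracle model]\label{def:oracle}
A \emph{query} at $s$ returns $u(s)$, $v(s)$, $h(u(s))$ and $g(v(s))$, and hence the
values and gradients of $G$ and $H$ at $s$. A point $s$ is \emph{$\eps$-critical} if
$\|\nabla F(s)\|\le\eps$. Given $\Delta,\gamma,\eps>0$, an instance $(g,h,s^0)$ of any
dimension is \emph{admissible} if
\begin{equation}\label{eq:adm}
 F(s^0)-\inf F\le\Delta\qquad\text{and}\qquad\|s^0-v(s^0)\|\le\Delta/\eps .
\end{equation}
\end{definition}

The second condition in \eqref{eq:adm} holds for every fixed instance once $\eps$ is
small. Our upper bounds use it only for $p>2$, and our hard instances have
$v(s^0)=s^0$.

\begin{remark}[Normalization]\label{rem:scale}
Let $c=(\gamma\eps)^{q-1}$. Replacing $g,h,s^0$ by $g(c\,\cdot)/(c\eps)$,
$h(c\,\cdot)/(c\eps)$ and $s^0/c$ turns the parameters $(\Delta,\gamma,\eps)$ into
$(T,1,1)$, where $T=\Delta\gamma^{1-q}\eps^{-q}$. Hence the oracle complexity depends
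only on $p$ and $T$.
\end{remark}

%=====================================================================
\section{HOME-DC: Descent Estimates for Every Order}\label{sec:descent}

In this section, we show that $\|u(s)-v(s)\|$ is the natural step length at $s$. This
fact takes the place of Lipschitz continuity of the gradient. Define
\[
 \Lambda(s):=\max\{\|\nabla G(s)\|,\|\nabla H(s)\|\}\ge\tfrac12\|\nabla F(s)\|,
 \qquad s^+:=s+v(s)-u(s).
\]
We call $s\mapsto s^+$ the \emph{unit step}. For $p=2$ it is the two-prox step of
\cite{THP20}.

\begin{lemma}[Descent estimates]\label{lem:descent}
Let $s,w\in\R^n$, $u=u(s)$ and $v=v(s)$. In (a)--(c), suppose that $\nabla F(s)\ne0$.
\begin{enumerate}
\item $\|u-v\|\asymp\gamma^{q-1}\Lambda(s)^{q-2}\|\nabla F(s)\|$.
\item $F(s)-F(s^+)\ge\sigma_0\|\nabla F(s)\|\,\|s^+-s\|$, where $\sigma_0>0$ depends
only on $p$.
\item If $\|w\|\le\tau\|u-v\|$ with $0<\tau\le1$, then
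\[
 F(s+w)-F(s)-\ip{\nabla F(s)}w\lesssim\tau^{\min\{1,p-1\}}\|\nabla F(s)\|\,\|w\|.
\]
\item If $p\le2$, then $D_G(s+w,s)\lesssim\|w\|^p/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a:=s-v=\gamma^{q-1}J_q(\nabla G(s))$ and $b:=s-u=\gamma^{q-1}J_q(\nabla H(s))$.
Then (a) is Lemma~\ref{lem:J} for the exponent $q$. Since
$G(s+w)\le g(v)+\Psi(a+w)/\gamma$ and $H$ is convex,
\begin{equation}\label{eq:major}
 F(s+w)-F(s)-\ip{\nabla F(s)}w\le D_G(s+w,s)\le\gamma^{-1}D_\Psi(a+w,a).
\end{equation}
For $w=b-a=s^+-s$ this gives
\[
 \gamma\big(F(s)-F(s^+)\big)\ge\ip{J_p(a)-J_p(b)}{a-b}-D_\Psi(b,a)=D_\Psi(a,b),
\]
and (b) follows from Lemma~\ref{lem:J}.

Next, let $\omega(t):=(\|a\|+t)^{p-2}t$. This function is increasing, and
$\omega(\tau t)\le\tau^{\min\{1,p-1\}}\omega(t)$ for $\tau\le1$. By Lemma~\ref{lem:J},
$D_\Psi(a+w,a)\asymp\omega(\|w\|)\|w\|$ and $\gamma\|\nabla F(s)\|\asymp\omega(\|u-v\|)$.
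Thus \eqref{eq:major} yields (c). It also yields (d), because $\omega(t)\le t^{p-1}$
for $p\le2$.
\end{proof}

The next estimate combines these bounds with the observation that a descent method
travels a distance $O(\Delta/\eps)$ before it meets an $\eps$-critical point. That
observation also underlies the bounds of \cite{ZH20}.

\begin{lemma}[Hitting time]\label{lem:hit}
Let $(g,h,s^0)$ be admissible, $T\ge1$, $c>0$ and $\bar\alpha\in(0,+\infty]$. Suppose
that, whenever $\nabla F(s^k)\neq0$, the step length $l_k:=\|s^{k+1}-s^k\|$ satisfies
\[
 F(s^k)-F(s^{k+1})\ge c\|\nabla F(s^k)\|\,l_k,\qquad
 l_k\ge c\min\{\bar\alpha\|\nabla F(s^k)\|,\|u(s^k)-v(s^k)\|\}.
\]
Then the first $\eps$-critical iterate has index at most
$C\big(T^{\max\{1,p-1\}}+\Delta/(\bar\alpha\eps^2)\big)$, where $C$ depends only on $p$
and $c$. In particular, the iteration $s^{k+1}=(s^k)^+$ finds an $\eps$-critical point
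with $\lesssim T^{\max\{1,p-1\}}$ queries.
\end{lemma}
\begin{proof}
Constants may depend on $c$. Put $R:=\Delta/\eps$, so that
$\gamma\eps=(R/T)^{p-1}$. If $s^0,\dots,s^{K-1}$ are not $\eps$-critical, then
$\sum_{k<K}l_k\le R/c$. Fix $k<K$ and let $t:=\|u(s^k)-v(s^k)\|$.

If $p\le2$, then $q\ge2$, and Lemma~\ref{lem:descent}(a) gives
$t\gtrsim(\gamma\eps)^{q-1}=R/T$. If $p>2$, then $\|s^k-v(s^k)\|\lesssim R$ by
\eqref{eq:adm} and the Lipschitz continuity of $v$. Lemma~\ref{lem:J} then gives
$\gamma\eps\lesssim(R+t)^{p-2}t$, so $t\gtrsim R/T^{p-1}$. In both cases
$l_k\gtrsim\min\{\bar\alpha\eps,R/T^{\max\{1,p-1\}}\}$, which bounds $K$. The last
assertion is the case $\bar\alpha=+\infty$, by Lemma~\ref{lem:descent}(b).
\end{proof}

%=====================================================================
\section{IDEA: Inexact Descent for Every Order}\label{sec:idea}

\subsection{Residual-Based Inexact Oracle}
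Approximations $\tilde u,\tilde v$ of $u(s),v(s)$ define the inexact gradient
$\widetilde\nabla:=\gamma^{-1}\big(J_p(s-\tilde v)-J_p(s-\tilde u)\big)$.
In \cite[Section~5]{KZA26} its error is bounded by the power $1/(p-1)$ of the
subproblem residuals, for $p\ge2$ and on bounded sets. A linear bound holds globally.
The reason is the first equivalence in Lemma~\ref{lem:J}, a property known as
$\delta$-monotonicity \cite{K07}.

\begin{lemma}[Linear residual bound]\label{lem:residual}
If $r_g\in\partial g(\tilde v)+\gamma^{-1}J_p(\tilde v-s)$ and
$r_h\in\partial h(\tilde u)+\gamma^{-1}J_p(\tilde u-s)$, then
$\|\widetilde\nabla-\nabla F(s)\|\lesssim\|r_g\|+\|r_h\|$.
\end{lemma}
\begin{proof}
Let $a=s-v(s)$ and $\tilde a=s-\tilde v$. Monotonicity of $\partial g$ gives
$\ip{J_p(\tilde a)-J_p(a)}{\tilde a-a}\le\gamma\|r_g\|\,\|\tilde a-a\|$. Hence
$\|J_p(\tilde a)-J_p(a)\|\lesssim\gamma\|r_g\|$ by Lemma~\ref{lem:J}. The same argument
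applies to $h$.
\end{proof}

\subsection{IDEA with a Nonmonotone Armijo Rule}
We recall the method of \cite{KZA26}. Fix $0<\sigma\le\kappa$, $\rho,\beta\in(0,1)$,
$\bar\alpha\in(0,\infty)$, $m\in\Nz$ and a summable sequence $\delta_k\ge0$. At $s^k$,
take an inexact gradient $\widetilde\nabla_k$ and a direction $d^k$ such that
\begin{equation}\label{eq:dir}
 \|\widetilde\nabla_k-\nabla F(s^k)\|\le\eta\|\widetilde\nabla_k\|,\qquad
 \ip{\widetilde\nabla_k}{d^k}\le-\sigma\|\widetilde\nabla_k\|^2,\qquad
 \|d^k\|\le\kappa\|\widetilde\nabla_k\|,
\end{equation}
where $0\le\eta<(1-\rho)\sigma/\kappa$. By Lemma~\ref{lem:residual}, the first
condition can be certified from the residuals. Set $s^{k+1}=s^k+\alpha_kd^k$, where
$\alpha_k$ is the largest $\alpha\in\{\beta^j\bar\alpha:j\in\Nz\}$ with
\begin{equation}\label{eq:armijo}
 F(s^k+\alpha d^k)\le M_k+\rho\alpha\ip{\widetilde\nabla_k}{d^k}+\delta_k,
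 \qquad M_k:=\max_{0\le j\le\min\{m,k\}}F(s^{k-j}).
\end{equation}

\begin{theorem}[Stationarity and complexity of IDEA]\label{thm:idea}
For every $p>1$, the following hold.
\begin{enumerate}
\item The line search terminates at every iteration.
\item Every cluster point $\bar s$ of $\{s^k\}$ satisfies $\nabla F(\bar s)=0$, and
$u(\bar s)=v(\bar s)$ is DC-stationary. In particular, $\nabla F(s^k)\to0$ if $\{s^k\}$
is bounded.
\item Suppose that $m=0$, $\delta_k\equiv0$, the instance is admissible and $T\ge1$.
Then an $\eps$-critical point is reached within
$C\big(T^{\max\{1,p-1\}}+\Delta/(\bar\alpha\eps^2)\big)$ iterations, where $C$ depends
only on $p,\sigma,\kappa,\rho,\beta,\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Constants may depend on the parameters listed in (c). Since $\eta<1$, \eqref{eq:dir}
gives $\|d^k\|\asymp\|\widetilde\nabla_k\|\asymp\|\nabla F(s^k)\|$ and
\[
 \ip{\nabla F(s^k)}{d^k}\le\rho\ip{\widetilde\nabla_k}{d^k}
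 -\big((1-\rho)\sigma-\eta\kappa\big)\|\widetilde\nabla_k\|^2 .
\]
If $\nabla F(s^k)=0$, then $d^k=0$ and $\bar\alpha$ is accepted. Otherwise, by
Lemma~\ref{lem:descent}(c), there is a constant $\tau>0$ such that \eqref{eq:armijo}
holds whenever $\alpha\|d^k\|\le\tau\|u(s^k)-v(s^k)\|$. This proves (a). It also shows
that $l_k:=\|s^{k+1}-s^k\|$ satisfies
\begin{gather}
 \min\{\bar\alpha\|\nabla F(s^k)\|,\|u(s^k)-v(s^k)\|\}\lesssim l_k
 \lesssim\bar\alpha\|\nabla F(s^k)\|,\label{eq:len}\\
 F(s^{k+1})\le M_k-\pi_k+\delta_k,\qquad\pi_k:=c\|\nabla F(s^k)\|\,l_k,\label{eq:dec}
\end{gather}
for a constant $c>0$. Now (c) follows from Lemma~\ref{lem:hit}.

For (b) we adapt the argument of \cite{GLL86}. The sequence
$\widehat M_k:=M_k+\sum_{j\ge k}\delta_j$ is nonincreasing and bounded below. Since
$M_{k+m+1}=F(s^{j+1})$ for some $j\in[k,k+m]$, \eqref{eq:dec} gives
\[
 \min_{k\le j\le k+m}\pi_j\le\widehat M_k-\widehat M_{k+m+1}\to0 .
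\]
By \eqref{eq:dec}, $\{\pi_k\}$ is bounded. So is $\{l_k\}$, because
$l_k^2\lesssim\bar\alpha\pi_k$. Let $s^{k_i}\to\bar s$. After passing to a
subsequence, $s^{k_i-j}\to\bar s_j$ for $j=0,\dots,m$, and $\pi_{k_i-j_0}\to0$ for one
$j_0\le m$. The left inequality in \eqref{eq:len} and Fact~\ref{fact:home} give
$\nabla F(\bar s_{j_0})=0$. The right inequality then gives
$\bar s_{j_0}=\bar s_{j_0-1}=\dots=\bar s_0=\bar s$.
\end{proof}

%=====================================================================
\section{Nested Descent for Orders $1<p<2$}\label{sec:nested}

In this section $1<p<2$, so $q>2$. By Remark~\ref{rem:scale} we take $\gamma=\eps=1$
and $F(s^0)-\inf F\le T$, where $T\ge2$. If $\|\nabla F(s)\|>1$, then
Lemma~\ref{lem:descent}(a) and (b) give
\begin{equation}\label{eq:unit}
 F(s)-F(s^+)\ge\sigma_0\|s^+-s\|\gtrsim\max\{1,\|\nabla H(s)\|\}^{q-2}.
\end{equation}
Thus unit steps are slow only where $\nabla H$ is small. We will arrange that few of
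them are taken where $\|\nabla H\|$ is much smaller than $\log T$.

\subsection{A Packing Inequality for Convex Functions}
On a line, a convex function with bounded slope can bend only by a bounded total
amount. Kong and Lewis \cite{KL24} used this fact in a complexity analysis of DC
functions. We need a substitute along arbitrary polygonal paths.

\begin{lemma}[Packing inequality]\label{lem:pack}
Let $f$ be convex and differentiable, and let $x_1,\dots,x_\nu$ satisfy
\[
 \|\nabla f(x_i)\|\le K,\qquad\sum_{i<\nu}\|x_{i+1}-x_i\|\le L,\qquad
 D_f(x_k,x_i)\ge\frac{k-i-3}2\quad(i<k).
\]
Then $\nu^3\log(\nu/12)\le192\,K(L+\nu)^3$.
\end{lemma}
\begin{proof}
We may assume that $\nu>12$. Subdividing the segments $[x_i,x_{i+1}]$ gives points
$w_1,\dots,w_P$, with $P\le L+\nu$, and indices $t_1<\dots<t_\nu$ such that
$w_{t_i}=x_i$ and the increments $e_j:=w_{j+1}-w_j$ have norm at most $1$. Let
$\hat f$ be the maximum of the tangent affine functions of $f$ at $x_1,\dots,x_\nu$.
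Choose $\xi_t\in\partial\hat f(w_t)$ with $\xi_{t_i}=\nabla f(x_i)$. Then
$\|\xi_t\|\le K$ for all $t$. With $c_m:=\frac1{m-1/2}-\frac1{m+1/2}\ge m^{-2}$,
consider
\[
 S:=\sum_{t<t'}c_{t'-t}\ip{\xi_{t'}-\xi_t}{w_{t'}-w_t}
   =\sum_t\Big\langle\xi_t,\sum_{t'\ne t}c_{|t-t'|}(w_t-w_{t'})\Big\rangle .
\]

\emph{Upper bound.} Telescoping the weights gives
\[
 \sum_{t'\ne t}c_{|t-t'|}(w_t-w_{t'})
 =\sum_{j=1}^{P-1}\frac{e_j}{t-j-1/2}-\frac{w_t-w_1}{t-1/2}+\frac{w_P-w_t}{P-t+1/2}.
\]
Each of the last two terms has norm at most $1$. For the first term we use Hilbert's
inequality,
\[
 \sum_t\Big\|\sum_j\frac{e_j}{t-j-1/2}\Big\|^2\le\pi^2\sum_j\|e_j\|^2\le\pi^2P .
\]
It follows from Parseval's identity, since the numbers $1/(\pi\mathrm i(m-1/2))$ are
the Fourier coefficients of the unimodular function $\exp(\mathrm i\vartheta/2)$ on
$(0,2\pi)$. By the Cauchy--Schwarz inequality, $S\le(\pi+2)KP\le6KP$.

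\emph{Lower bound.} All terms in the definition of $S$ are nonnegative, because
$\partial\hat f$ is monotone. We keep only the pairs $(t_i,t_{i+m})$ with
$6\le m\le\nu/2$. For such a pair the inner product is at least
$D_f(x_{i+m},x_i)\ge m/4$. Since $\sum_{i=1}^{\nu-m}(t_{i+m}-t_i)\le mP$, Jensen's
inequality gives $\sum_i(t_{i+m}-t_i)^{-2}\ge(\nu-m)^3/(mP)^2$. Hence
\[
 S\ge\frac{\nu^3}{32P^2}\sum_{6\le m\le\nu/2}\frac1m
  \ge\frac{\nu^3}{32P^2}\log\frac\nu{12}.
\]
Comparing the two bounds proves the claim.
\end{proof}

\subsection{The Nested Algorithm}
Fix the least integer $r>3(q-2)$, and set
\[
 \theta:=\frac{1-2/q}4,\qquad M:=\lceil T^{\theta/r}\rceil,\qquad
 B_j:=2TM^{j-r},\qquad\sigma_j:=2^{-j}\sigma_0\qquad(0\le j\le r).
\]
Then $M^r\asymp T^\theta$, $B_0\asymp T^{1-\theta}$ and $\log M\asymp\log T$. For
$x,y\in\R^n$ and $1\le j\le r$, define the convex function
\begin{equation}\label{eq:Q}
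\begin{aligned}
 Q(z)&:=G(z)-H(x)-\ip{\nabla H(x)}{z-x}+\sigma_j\|z-y\|\\
     &\phantom{:}=F(z)+D_H(z,x)+\sigma_j\|z-y\|.
\end{aligned}
\end{equation}
This is the DCA model of $F$ at $x$, with a norm penalty as in Ekeland's variational
principle \cite{E74}.

\begin{lemma}[Cost of a subproblem]\label{lem:sub}
With $\lesssim T^{1-2\theta}$ queries one can find $z$ such that
\begin{equation}\label{eq:acc}
 Q(z)\le Q(w)+B_0\qquad\text{whenever }\|w-y\|\le R:=2T/\sigma_r .
\end{equation}
\end{lemma}
\begin{proof}
We use the quadratic majorization of H\"older terms from \cite{DGN14}. By
Lemma~\ref{lem:descent}(d) and Young's inequality, there is $L\asymp B_0^{1-2/p}$ such
that $D_G(z',z)\le\frac L2\|z'-z\|^2+\frac{B_0}2$ for all $z,z'$. Starting from
$z_0=y$, let
\[
 z_{k+1}:=\argmin_z\Big\{\ip{\nabla G(z_k)-\nabla H(x)}z+\sigma_j\|z-y\|
 +\tfrac L2\|z-z_k\|^2\Big\}.
\]
This is an explicit step that costs one query. Strong convexity of the minimized
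function and convexity of $G$ give, for every $w$,
\[
 Q(z_{k+1})\le Q(w)+\tfrac L2\big(\|w-z_k\|^2-\|w-z_{k+1}\|^2\big)+\tfrac{B_0}2 .
\]
Hence the best iterate after $\lceil LR^2/B_0\rceil$ steps satisfies \eqref{eq:acc}.
Finally, $LR^2/B_0\asymp T^2B_0^{-2/p}\asymp T^{2/q+2\theta/p}\le T^{1-2\theta}$.
\end{proof}

Algorithm~\ref{alg:nested} is recursive. Among the points from which a call or any of
its descendants has taken a unit step, one with the smallest value of $\|\nabla H\|$
is recorded as the \emph{witness} of that call.

\begin{algorithm}[ht]
\caption{Nested descent: execute $\textsc{Run}(r,s^0)$}\label{alg:nested}
\begin{algorithmic}[1]
\Procedure{Run}{$j,s$}
\Repeat
 \If{$j=0$}
  \State If $\|\nabla F(s)\|\le1$, halt the whole algorithm and output $s$;
  \State Set $s\gets s^+$;
 \Else
  \State Set $y\gets\textsc{Run}(j-1,s)$, and let $x$ be the witness of this call;
  \State Find $z$ satisfying \eqref{eq:acc} for the function $Q$ in \eqref{eq:Q};
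  \State Set $s\gets z$ if $Q(z)\le F(y)$, and $s\gets y$ otherwise;
 \EndIf
\Until{$F(s)$ has decreased by at least $B_j$ since the start of this call}
\State \Return $s$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

A \emph{move} is a unit step or an accepted jump from $y$ to $z$. By \eqref{eq:unit}
and \eqref{eq:Q},
\begin{equation}\label{eq:slope}
 \text{each move inside a call of level $j$ decreases $F$ by at least $\sigma_j$ times its length.}
\end{equation}
A call of level $0$ is finite by \eqref{eq:unit}, and a call of level $j\ge1$ makes at
most $B_j/B_{j-1}=M$ subcalls. Since $B_r>T$, the top call cannot return. Hence the
algorithm halts at a $1$-critical point.

For $K\ge1$, we say that a call is \emph{$K$-low} if it or one of its descendants takes
a unit step from a point with $\|\nabla H\|\le K$.

\begin{lemma}[Low calls are rare]\label{lem:rare}
A call of level $j\ge1$ has $\lesssim M(K/\log M)^{1/3}$ subcalls of level $j-1$ that
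are $K$-low.
\end{lemma}
\begin{proof}
Discard the last subcall, and number the others in their order. Let subcall $i$ start
at $s_i$, end at $y_i$ and have witness $x_i$. Let $Q_i$ and $z_i$ be the function and
the point computed after it. The moves trace a polygonal path, and we write $\ell$ for
arc length along it. Before the last subcall begins, $F$ has decreased by less than
$B_j$. By \eqref{eq:slope}, the path up to that time has length at most
$B_j/\sigma_j\le R$.

The potential $E:=F+\sigma_j\ell$ does not increase at any move. Since
$\sigma_{j-1}=2\sigma_j$, it decreases by at least $B_{j-1}/2$ during each numbered
subcall. Let $i<k$. Whether or not the jump to $z_i$ is accepted, \eqref{eq:acc} gives
\[
 F(s_{i+1})+\sigma_j\|s_{i+1}-y_i\|\le Q_i(z_i)
 \le F(x_k)+D_H(x_k,x_i)+\sigma_j\|x_k-y_i\|+B_0 .
\]
Add $\sigma_j\ell(y_i)$ to both sides and use $\ell(y_i)+\|x_k-y_i\|\le\ell(x_k)$. We
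obtain
\[
 D_H(x_k,x_i)\ge E(s_{i+1})-E(x_k)-B_0\ge\frac{k-i-3}2\,B_{j-1}.
\]
This inequality remains true if we keep only the $K$-low subcalls and renumber them.
Let there be $\nu\le M$ of these. Apply Lemma~\ref{lem:pack} to
$f=H(B_{j-1}\,\cdot)/B_{j-1}$ and the points $x_i/B_{j-1}$, with $L=M/\sigma_j$. It
gives $\nu^3\log(\nu/12)\lesssim KM^3$. So either $\nu\le12\sqrt M$ or
$\nu^3\log M\lesssim KM^3$. In both cases $\nu+1\lesssim M(K/\log M)^{1/3}$.
\end{proof}

\begin{theorem}[Complexity of nested descent]\label{thm:nested}
For $1<p<2$, Algorithm~\ref{alg:nested} finds a $1$-critical point with
$\lesssim T/(\log T)^{q-2}$ queries.
\end{theorem}
\begin{proof}
There are at most $rM^r\lesssim T^\theta$ subproblems. By Lemma~\ref{lem:sub} they cost
$\lesssim T^{1-\theta}$ queries in total. There are at most $M^r$ calls of level $0$,
so their last unit steps cost $\lesssim T^\theta$ queries. It remains to count the
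other unit steps.

The parent of a $K$-low call is $K$-low, and $r$ depends only on $p$. Applying
Lemma~\ref{lem:rare} at each of the $r$ levels, we find that the number of $K$-low
calls of level $0$ is
\[
 \lesssim M^r\min\{1,(K/\log M)^{r/3}\}.
\]
For $i\ge1$, consider the unit steps taken from points with
$\max\{1,\|\nabla H\|\}\in[2^{i-1},2^i)$. They occur only in $2^i$-low calls. By
\eqref{eq:unit}, a call of level $0$ contains $\lesssim B_02^{-i(q-2)}$ of them before
its last step. Thus the number of remaining steps is
\[
 \lesssim B_0M^r\sum_{i\ge1}2^{-i(q-2)}\min\{1,(2^i/\log M)^{r/3}\}
 \lesssim\frac T{(\log M)^{q-2}} .
\]
The last inequality holds because $0<q-2<r/3$, so the terms decay geometrically on both
sides of $2^i=\log M$. Since $\log M\asymp\log T$, the proof is complete.
\end{proof}

%=====================================================================
\section{Lower Bounds and Minimax Complexity}\label{sec:lower}

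We now construct instances that require $\gtrsim\chi_p(T)$ queries. The core is the
maximization of a convex piecewise affine function over a polytope, arranged as a chain
of length $N$ along which a query advances by a bounded amount. In view of
\eqref{eq:unit}, for $p<2$ we can afford subgradients of norm only $O(\log N)$. We
achieve this with a dyadic construction in the spirit of the logarithmic bound for
triangular truncation \cite{KP70}. The notation of Sections~\ref{sec:idea}
and~\ref{sec:nested} is not used here.

\subsection{A Multiscale Chain}
Let $d\ge1$ and $N=2^d$. Coordinates are indexed by the set $\mathcal I$ of dyadic
intervals $I=[a_I,a_I+2^i)\subseteq[0,N)$, where $i\in\{0,\dots,d\}$ is the
\emph{level} of $I$ and $a_I\in2^i\Nz$. Put $W_i:=\min\{i+1,\sqrt d\}$. Then
\begin{equation}\label{eq:W}
 W_0=1,\qquad\sum_{i=0}^dW_i^{-2}\le4,\qquad\sum_{i=0}^dW_i^2\,4^{-i}\le3 .
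\end{equation}
For $m\in\{0,\dots,N\}$, let $P_m$ be the projection that sets the coordinates with
$a_I\ge m$ to zero. Thus $P_N$ is the identity.

A \emph{state} is a vector $\kk=(k_0,\dots,k_d)\in\Nz^{d+1}$ with
$k_0\le k_i<k_0+2^i$ for all $i$. We call $k_0$ its \emph{base}. For $I$ of level $i$,
define
\[
 z(\kk)_I:=\frac{|I\cap[0,k_i)|}{W_i},\qquad\bar z_I:=\frac{2^i}{W_i},
\]
where $|\cdot|$ denotes length. Let $Z$ be the convex hull of the finitely many
distinct points $z(\kk)$. It contains $0$. If $\kk$ is a state, so is $\kk+\mathbf 1$.
Moreover,
\begin{equation}\label{eq:cut}
 P_mz(\kk)=z(\kk'),\qquad k_i':=\min\{k_i,2^i\lceil m/2^i\rceil\},
\end{equation}
and $\kk'$ is a state with base $\min\{k_0,m\}$. In particular, $P_mZ\subseteq Z$.

Let $\Phi(\tau):=\min\{\max\{\tau-1,0\},6\}$ and $\phi(\tau):=\Phi(\tau)-\Phi(\tau-1)$.
The function $\phi$ vanishes outside $(1,8)$, equals $1$ on $[2,7]$, and is affine on
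$[1,2]$ and $[7,8]$. For $t\in\{0,\dots,N\}$ and $I$ of level $i$, set
\[
 \xi^t_I:=\begin{cases}\frac14\,\phi(t-a_I+1),& i=0,\\[1mm]
 W_i\,\phi\big((t-a_I)/2^i\big),& i\ge1,\end{cases}
 \qquad\qquad \Pi_t(x):=\ip{\xi^t}{\bar z-x}.
\]
At each level, $\xi^t$ has at most seven nonzero entries. When $t$ increases by one, at
most two entries of level $i$ change, each by at most $W_i2^{-i}$. Therefore
\begin{equation}\label{eq:xi}
 \xi^t\ge0,\qquad P_t\xi^t=\xi^t,\qquad\|\xi^t\|\le4d,\qquad\|\xi^{t+1}-\xi^t\|\le3 .
\end{equation}

\begin{lemma}[Properties of a state]\label{lem:state}
Let $\kk$ be a state with base $k$, and put $z=z(\kk)$ and $w=z(\kk+\mathbf 1)-z(\kk)$.
\begin{enumerate}
\item For $0\le t<N$, the increment $\Pi_{t+1}(z)-\Pi_t(z)$ is nonnegative. It is at
most $1/4$ if $t\le k$, and at least $1$ if $t\ge k+6$.
\item We have $\|w\|\le2$, and $\ip{\xi^t}w\ge1/4$ for $k<t\le N$.
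\end{enumerate}
\end{lemma}
\begin{proof}
For $i\ge1$, write $k_i=a+f2^i$ with $a\in2^i\Nz$ and $f\in[0,1)$, and put
$\tau:=(t-a)/2^i$. Note that $|a-k|\le2^i-1$. Dyadic intervals beyond $N$ would have
weight zero in $\xi^t$, so the contribution of level $i$ to $\Pi_t(z)$ is
\begin{equation}\label{eq:level}
 2^i\Big[(1-f)\phi(\tau)+\sum_{j\ge1}\phi(\tau-j)\Big]
 =2^i\big[(1-f)\Phi(\tau)+f\,\Phi(\tau-1)\big].
\end{equation}
In the same way, level $0$ contributes $\frac14\Phi(t-k+1)$.

(a) All contributions are nondecreasing in $t$. If $t\le k$, then $\tau+2^{-i}\le1$ for
every $i\ge1$, so only level $0$ can change. If $t\ge k+6$, choose $i\in\{1,\dots,d\}$
with $3\cdot2^i\le t-k<6\cdot2^i$. For this level,
\begin{equation}\label{eq:window}
 2\le\tau<\tau+2^{-i}\le7 .
\end{equation}
Since $\Phi$ has slope $1$ on $[1,7]$, the quantity \eqref{eq:level} increases by
exactly $1$.

(b) At level $i$, the vector $w$ equals $1/W_i$ on the interval containing $k_i$, if
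there is one, and vanishes elsewhere. So $w\ge0$, and $\|w\|\le2$ by \eqref{eq:W}. If
$1\le t-k\le6$, then level $0$ contributes $\frac14\phi(t-k+1)=\frac14$ to
$\ip{\xi^t}w$. If $t-k>6$, the level chosen as in \eqref{eq:window} has $a<t\le N$ and
contributes $\phi(\tau)=1$.
\end{proof}

A \emph{piece} is a pair of integers $(t,m)$ with $0\le t\le N$ and either $m=N$ or
$0\le m\le t-20$. Define
\[
 A_{t,m}(x):=\frac t2-\Pi_t(P_mx)-\frac mN,\qquad
 h_0(x):=\max_{\text{pieces }(t,m)}A_{t,m}(x).
\]
The gradient $P_m\xi^t$ of $A_{t,m}$ is nonnegative and is supported on the intervals
with $a_I<\min\{t,m\}$. The function $h_0$ is $4d$-Lipschitz, and
$h_0\ge A_{0,N}\equiv-1$. Fix $\varrho>0$ such that
\begin{equation}\label{eq:rho}
 \varrho\max_t\|\xi^t\|_1<1/N,\qquad\varrho\sqrt{|\mathcal I|}\le1/48 .
\end{equation}
The next two lemmas show that the pieces with $m<N$ hide the later coordinates and
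create no critical points near $Z$.

\begin{lemma}[Chain property]\label{lem:chain}
Suppose that $x_I\le\varrho$ whenever $a_I\ge m$. Then every piece $(t,m')$ that is
active at $x$ satisfies $\min\{t,m'\}<m+20$.
\end{lemma}
\begin{proof}
Otherwise $(t,m)$ is a piece and $m'>m$. Since $\xi^t\ge0$,
\[
 A_{t,m'}(x)-A_{t,m}(x)=\ip{\xi^t}{(P_{m'}-P_m)x}-\frac{m'-m}N
 \le\varrho\|\xi^t\|_1-\frac1N<0,
\]
so $(t,m')$ is not active.
\end{proof}

\begin{lemma}[No early critical points]\label{lem:gap}
Let $z\in Z$ and $\|x-z\|\le1/24$. If the piece $(N,N)$ is not active at $x$, then
$\dist(\partial h_0(x),\mathcal N_Z(z))\ge1/8$.
\end{lemma}
\begin{proof}
First consider a piece $(t,m)$ with $m\le t-20$. By \eqref{eq:cut}, $P_mz$ is a convex
combination of points $z(\kk')$ with base at most $m$. Hence Lemma~\ref{lem:state}(a)
gives $\Pi_t(P_mz)-\Pi_m(P_mz)\ge t-m-6$. By \eqref{eq:xi}, replacing $z$ with $x$
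changes the left side by at most $(t-m)/8$, and $\Pi_m(P_mx)=\Pi_m(x)$. Therefore
\[
 A_{t,m}(x)-A_{m,N}(x)\le\frac{t-m}2-(t-m-6)+\frac{t-m}8+1=7-\frac38(t-m)<0 .
\]
So every active piece has the form $(t,N)$ with $t<N$.

For such a piece, the inequality $A_{t+1,N}(x)\le A_{t,N}(x)$ and \eqref{eq:xi} give
\[
 \Pi_{t+1}(z)-\Pi_t(z)\ge\tfrac12-\tfrac18>\tfrac14 .
\]
Write $z$ as a convex combination of points $z(\kk)$ with positive coefficients. Among
the states that occur, take one with the smallest base $k$, and let $w$ be its vector
from Lemma~\ref{lem:state}. By Lemma~\ref{lem:state}(a), every active piece has $t>k$.
By Lemma~\ref{lem:state}(b), $\ip\xi w\ge1/4$ for every $\xi\in\partial h_0(x)$. On the
other hand, $z+cw\in Z$ for small $c>0$, so $\ip\zeta w\le0$ for every
$\zeta\in\mathcal N_Z(z)$. The claim follows from $\|w\|\le2$.
\end{proof}

\subsection{Embedding in High Dimension}
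To treat randomized methods we use a random rotation, as in \cite{WS16,CDHS20}, and a
radial term that controls distant queries, as in \cite{DG20,LP26}. Let $U$ be a matrix
with orthonormal columns $U_I\in\R^n$, $I\in\mathcal I$, and write
$x^\perp:=x-UU^\top x$. Put $Z_\varrho:=Z+[-\varrho,\varrho]^{\mathcal I}$ and
$R:=2\max_{z\in Z_\varrho}\|z\|$, and define
\begin{align*}
 X&:=\{x\in\R^n:\ U^\top x\in Z_\varrho,\ \|x\|\le R\},\\
 \bar h(x)&:=\max\{h_0(U^\top x),\ 8d(\|x\|-R-1)-2\}.
\end{align*}
The function $\bar h$ is convex and $8d$-Lipschitz, and
\begin{equation}\label{eq:range}
 \bar h\ge-1\ \text{ on }\R^n,\qquad\bar h\le N/2+1/N\le N\ \text{ on }X .
\end{equation}
The radial term is inactive when $\|x\|\le R+1$. There is $R'\ge R+1$, independent of
$n$ and $U$, such that it is the only active term when $\|x\|>R'$.

For $0\le m\le N-20$ we define truncated data. Let
$X^m:=\{x:P_mU^\top x\in P_mZ_\varrho,\ \|x\|\le R\}$, and let $\bar h^m$ be obtained
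from $\bar h$ by deleting the pieces $(t,m')$ with $\min\{t,m'\}\ge m+20$. Both depend
only on the columns $U_I$ with $a_I<m+20$. We call $s\in\R^n$ \emph{$m$-blind} if
\[
 |\ip{U_I}s|\le(\varrho/R')\,\|s^\perp\|\qquad\text{whenever }a_I\ge m .
\]
This property is invariant under scaling of $s$.

\begin{lemma}[Blind queries]\label{lem:blind}
Let $s$ be $m$-blind, where $m\le N-20$. Let $x$ satisfy $s-x\in c\,\partial\bar h(x)$
for some $c\ge0$.
\begin{enumerate}
\item The projections of $s$ onto $X$ and onto $X^m$ coincide.
\item We have $\bar h=\bar h^m$ in a neighborhood of $x$.
\item If $y\in X$ and $\|x-y\|\le1/48$, then
$\dist(\partial\bar h(x),\mathcal N_X(y))\ge1/24$.
\end{enumerate}
\end{lemma}
\begin{proof}
The origin is interior to each constraint set in the definitions of $X$ and $X^m$, so
the sum rule for normal cones applies.

(a) Let $y$ be the projection of $s$ onto $X^m\supseteq X$. For some $\mu\ge0$, the
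vector $s-(1+\mu)y$ lies in the span of the columns with $a_I<m$. So $y$ is $m$-blind
too, and $|\ip{U_I}y|\le\varrho$ whenever $a_I\ge m$. Since $P_mZ\subseteq Z$, it
follows that $U^\top y\in Z_\varrho$. Hence $y\in X$.

(b) The claim is clear if $\|x\|>R'$. Otherwise, write $s-x=U\xi+\mu x$ with $\xi\ge0$
and $\mu\ge0$. Then $s^\perp=(1+\mu)x^\perp$, and for $a_I\ge m$,
\[
 \ip{U_I}x\le\frac{\ip{U_I}s}{1+\mu}\le\frac\varrho{R'}\|x^\perp\|\le\varrho .
\]
By Lemma~\ref{lem:chain}, none of the deleted pieces is active in $h_0$ at $U^\top x$.

(c) Here $\|x\|\le R+1\le R'$. So the radial term is inactive, and by the proof of (b)
the piece $(N,N)$ is inactive as well. Every $\xi\in\partial\bar h(x)$ therefore equals
$U\xi_0$ with $\xi_0\in\partial h_0(U^\top x)$. Every $\zeta\in\mathcal N_X(y)$ equals
$U\zeta_0+\mu y$, where $\zeta_0\in\mathcal N_{Z_\varrho}(U^\top y)$, $\mu\ge0$, and
$\mu=0$ unless $\|y\|=R$. By the choice of $R$,
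$\|\mu y\|\le2\|\mu y^\perp\|\le2\|\xi-\zeta\|$. Hence
$\|\xi_0-\zeta_0\|\le3\|\xi-\zeta\|$.

Write $U^\top y=z+b$ with $z\in Z$ and $\|b\|_\infty\le\varrho$. Then
$\zeta_0\in\mathcal N_Z(z)$, and $\|U^\top x-z\|\le1/24$ by \eqref{eq:rho}.
Lemma~\ref{lem:gap} gives $\|\xi_0-\zeta_0\|\ge1/8$.
\end{proof}

\subsection{The Minimax Theorem}
An \emph{extended query} at $s$ returns the data of Definition~\ref{def:oracle} for all
orders $p'>1$ and all parameters $\gamma'>0$ at once.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $p>1$ there are $c_p,T_p>0$ with the following property. If $T\ge T_p$, then
for every randomized algorithm that makes at most $c_p\chi_p(T)$ extended queries there
is an admissible instance on which its output is $\eps$-critical with probability at
most $1/3$. In this instance $g$ is the indicator function of a compact convex set,
$h$ is Lipschitz continuous, and $v(s^0)=s^0$.
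\end{theorem}
\begin{proof}
We take $\gamma=\eps=1$ and $\Delta=T$. By Lemma~\ref{lem:descent}(a), there is
$C_1\ge1$ depending only on $p$ such that
\begin{equation}\label{eq:C1}
 \|u(s)-v(s)\|\le C_1\Lambda(s)^{q-2}\qquad\text{whenever }\|\nabla F(s)\|\le1
 \text{ and }\Lambda(s)>0 .
\end{equation}

\emph{Step 1: the instance.} If $p\le2$, set $h_1:=0$ and
$\lambda:=48C_1(201\log_2T)^{q-2}$. If $p>2$, set $C_2:=2C_1/(q-1)\ge2$, define
$\bar\vartheta$ by $C_2\bar\vartheta^{q-1}=T/2$, and set
\[
 h_1(\tau):=\max_{1\le\vartheta\le\bar\vartheta}\{\vartheta\tau+C_2\vartheta^{q-1}\},
 \qquad\lambda:=48C_1\bar\vartheta^{q-2}\asymp T^{2-p}.
\]
In both cases let $N=2^d$ be the largest power of two not exceeding $T/(100\lambda)$.
For large $T$ these definitions make sense, and $N\asymp\chi_p(T)$. On $\R^n\times\R$
define
\[
 g:=\delta_{(\lambda X)\times\{0\}},\qquad
 h(x,\tau):=25\lambda\,\bar h(x/\lambda)+h_1(\tau),\qquad s^0:=0 .
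\]
Then $v(0)=0$ and $G(0)=0$. We have $h_1(\tau)+|\tau|^p/p\ge0$; for $p>2$ this follows
from $h_1(\tau)\ge\tau+C_2$. So \eqref{eq:range} gives $H(0)\ge-25\lambda$. It also
gives $\inf F\ge\inf\varphi\ge-25\lambda N-T/2$. Hence
$F(0)-\inf F\le50\lambda N+T/2\le T$, and the instance is admissible.

\emph{Step 2: every $1$-critical point $s$ satisfies $\|u(s)-v(s)\|\le\lambda/48$.}
If $p\le2$, then $\Lambda(s)\le200d+1\le201\log_2T$. The claim follows from
\eqref{eq:C1}, or from $u(s)=v(s)$ if $\Lambda(s)=0$.

Let $p>2$, so that $1<q<2$, and let $\tau$ be the last coordinate of $u(s)$. The last
coordinate of $\nabla H(s)\in\partial h(u(s))$ is the unique maximizer $\vartheta$ in
the definition of $h_1(\tau)$. Thus $\Lambda(s)\ge\vartheta$. Since the last coordinate
of $v(s)$ is zero, \eqref{eq:C1} gives
\[
 |\tau|\le\|u(s)-v(s)\|\le C_1\vartheta^{q-2}.
\]
If $\vartheta<\bar\vartheta$, optimality of $\vartheta$ would give
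$\tau+2C_1\vartheta^{q-2}\le0$, a contradiction. So $\vartheta=\bar\vartheta$, and the
claim follows.

\emph{Step 3: blind points.} Let $m\le N-20$, and let $s$ be a point whose component in
$\R^n$ is $m$-blind. A proximal point of $g$ at $s$, of any order and parameter, is the
projection of $s$ onto the domain of $g$. A proximal point $u'$ of $h$ at $s$ satisfies
$s-u'\in c\,\partial h(u')$ for some $c\ge0$. Local minimizers of convex functions are
global. So Lemma~\ref{lem:blind}(a) and (b), applied after division by $\lambda$, show
that the answer to the extended query at $s$ is unchanged when $(X,\bar h)$ is replaced
by $(X^m,\bar h^m)$.

Moreover, $s$ is not $1$-critical. Otherwise Step~2, Lemma~\ref{lem:blind}(c) and the
inclusions in Fact~\ref{fact:home} would give $\|\nabla F(s)\|\ge25/24$.

\emph{Step 4: the random rotation.} Let $K:=\lfloor N/20\rfloor$, and consider an
algorithm that makes fewer than $K$ extended queries. We count its output as a further
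query, and we may assume that there are exactly $K$ queries. Fix the random seed, and
draw $U$ uniformly at random. In a simulated run, answer query number $j=0,\dots,K-1$
with the data truncated at $m=20j$. The $\R^n$-component $x^j$ of query $j$ then
depends only on the columns with $a_I<20j$.

Condition on these columns. The other columns form a uniformly distributed orthonormal
system in their orthogonal complement, which has dimension at least $n-|\mathcal I|$.
Let $\hat x$ be the projection of $x^j$ onto this complement, and let
$S:=\sum_{a_I\ge20j}\ip{U_I}{x^j}^2$. Then
\[
 \|\hat x\|^2=S+\|(x^j)^\perp\|^2,\qquad
 \mathbb E\,S\le\frac{|\mathcal I|}{n-|\mathcal I|}\,\|\hat x\|^2 .
\]
If $x^j$ is not $20j$-blind, then $S>\|\hat x\|^2/(1+(R'/\varrho)^2)$. By Markov's
inequality, this happens for some $j<K$ with probability at most
$K|\mathcal I|(1+(R'/\varrho)^2)/(n-|\mathcal I|)$. Choose $n$ so large that this bound
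is at most $1/3$.

Outside this event, Step~3 and induction on $j$ show that the simulated run is the true
run and that none of its queries is $1$-critical. Averaging over the seed, we find a
fixed $U$ for which the algorithm succeeds with probability at most $1/3$. Since
$K\asymp\chi_p(T)$, the theorem follows.
\end{proof}

\begin{theorem}[Minimax complexity of HOME-DC]\label{thm:main}
Let $p>1$, and let $T=\Delta\gamma^{1-q}\eps^{-q}$ exceed a threshold depending only on
$p$. Let $\mathcal Q$ be the least number of queries with which some deterministic
algorithm finds an $\eps$-critical point of every admissible instance. Then
\[
 \mathcal Q\asymp\begin{cases}
 \dfrac{\Delta}{\gamma^{q-1}\eps^q}
 \Big(\log\dfrac{\Delta}{\gamma^{q-1}\eps^q}\Big)^{2-q}, & 1<p\le2,\\[4mm]
 \dfrac{\Delta^{p-1}}{\gamma\,\eps^p}, & p\ge2 .
 \end{cases}
\]
The same holds for randomized algorithms with success probability at least $1/2$, and
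for algorithms that use extended queries.
\end{theorem}
\begin{proof}
The right side equals $\chi_p(T)$. The upper bound is Lemma~\ref{lem:hit} for $p\ge2$,
and Theorem~\ref{thm:nested} with Remark~\ref{rem:scale} for $p<2$. The lower bound is
Theorem~\ref{thm:lower}.
\end{proof}

%=====================================================================
\section{Conclusion}\label{sec:conclusion}

In this paper, we extended the stationarity theory of inexact descent on HOME-DC to all
orders $p>1$ and to unbounded iterates, and we determined the minimax number of
proximal evaluations for every order. For $p\ge2$ the unit step is optimal. For $p<2$
convexity of the two components saves a factor $(\log T)^{(2-p)/(p-1)}$ over the
H\"older rate, and no larger saving is possible.

The lower bound concerns guarantees that are uniform in the dimension, and it says
nothing about a fixed small dimension. The nested method uses exact proximal points and
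a known bound $\Delta$. Its constants deteriorate as $p$ approaches $1$ or $2$, and we
make no claim about its practical speed.

\end{document}
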